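\documentclass[onecolumn]{article}
\usepackage{palatino,amssymb}
\usepackage[fleqn]{amsmath}
\usepackage{natbib}
\usepackage[skip=3mm]{parskip}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newenvironment{proof}{{\em Proof.}}{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\RHinf}{\mathbb{RH}_\infty}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\title{Loss of Stable Periodic Oscillation under Arbitrarily Small Dynamic Perturbations with Application to Repressilator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust instability radius guarantees that an oscillator does not settle at its equilibrium under stable linear perturbations of small $H_\infty$ norm. We ask whether the oscillation also stays periodic. Consider a smooth system with an exponentially stable limit cycle, and a scalar perturbation channel whose output and phase response share a nonzero harmonic. Our main result is that the $H_\infty$ margin for stable periodicity is zero. We construct sixth order perturbations of arbitrarily small norm for which every periodic orbit near the cycle is unstable, and almost every nearby trajectory accumulates on a whole two-torus. The result is global when the nominal dynamics consist of the cycle and one hyperbolic unstable equilibrium in a trapping region. In contrast, some periodic orbit survives every sufficiently small perturbation. It is locally unique and stable if the frequency derivative of the perturbation is below an explicit, asymptotically sharp threshold. Near a nondegenerate supercritical Hopf point, the repressilator has a periodic orbit for every perturbation below the robust instability radius.
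\end{abstract}

\section{Introduction}

Oscillators in biology and robotics are used to keep time, and their models are never exact. \citet{hara:20} proposed to certify an oscillation through the instability of an equilibrium. Their robust instability radius (RIR) $\mu_*$ is the infimal $H_\infty$ norm of a stable linear perturbation that stabilizes the equilibrium, with the shift of the equilibrium taken into account. They computed $\mu_*$ exactly for the repressilator \citep{elowitz:00}. By a theorem of \citet{pogromsky:99}, almost every trajectory keeps oscillating below this radius, as long as the concentrations stay positive. Such an oscillation need not be periodic. Their paper therefore ends by raising the question of persistence of a limit cycle, and suggests dominance theory \citep{forni:19} as a tool. Subsequent work has enlarged the class of systems whose RIR is known \citep{hara:24,hara:26}, but it concerns the equilibrium.

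This paper takes up that question. For an equilibrium, the small gain theorem provides a ball of perturbations that preserve both existence and stability. For a limit cycle the two properties separate. We obtain the following for smooth systems with a scalar perturbation channel.
\begin{itemize}
\item \emph{Stable periodicity has no margin} (Theorem~\ref{thm:main}, the main result). Let the nominal cycle be exponentially stable, and let the channel satisfy a nondegeneracy condition $S>0$. Then arbitrarily small perturbations leave no stable periodic orbit, of any period, in a trapping region of the cycle. For the repressilator, $S>0$ holds for at least one of the three genes.
\item \emph{Existence has a positive margin} (Theorem~\ref{thm:exist}). An exponentially stable cycle continues to a periodic orbit for all $\delta(s)$ in an $H_\infty$ ball. The orbit is locally unique and stable if $\|d\delta/ds\|_\infty$ is below a threshold that tends to $1/S$ as the ball shrinks. This constant cannot be increased.
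\item \emph{Near a nondegenerate supercritical Hopf point, existence holds up to the RIR} for the repressilator (Theorem~\ref{thm:hopf} and Proposition~\ref{prop:hopf}). We do not prove this far from a Hopf point.
\end{itemize}

Robustness of limit cycles has been studied in an input-output setting by \citet{georgiou:00} and \citet{jonsson:05}, and dominance margins were introduced by \citet{padoan:19}. The positive part of Theorem~\ref{thm:exist} is a local result of the same kind as those of J\"onsson and Megretski. Theorem~\ref{thm:hopf} is a version of the graphical Hopf theorem \citep{mees:79} that is uniform over an $H_\infty$ ball. It is known that feedback with a long delay creates coexisting periodic orbits, some of them unstable \citep{schuster:89,yanchuk:09}, and this is the mechanism behind the sharpness of $1/S$. Theorem~\ref{thm:main} requires more, because every orbit created by the perturbation must be unstable too. We use classical phase reduction and averaging \citep{kuramoto:84}. The new ingredient is a perturbation whose averaged dynamics have a global Lyapunov function and a single stable equilibrium, which is at a Hopf point.

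Section~\ref{sec:exist} sets up the problem and treats existence. Section~\ref{sec:main} proves the main result, Section~\ref{sec:rep} applies the results to the repressilator, and Section~\ref{sec:concl} concludes. Technical proofs are collected in the appendices.

The notation is as follows. $\RHinf$ is the set of proper stable real rational functions, $\|\cdot\|_\infty$ is its norm, and $\delta'=d\delta/ds$. OLHP and ORHP stand for the open left and right half planes. The spaces $L^2$ and $H^1$ consist of $2\pi$-periodic functions, with $\langle u,v\rangle:=\frac1{2\pi}\int_0^{2\pi}u^Tv\,d\theta$ and Fourier coefficients $u_k:=\frac1{2\pi}\int_0^{2\pi}ue^{-jk\theta}d\theta$. Smooth means $C^\infty$. A solution is called complete if it is defined for all $t\in\IR$.

\section{Persistence of Periodic Orbits}
\label{sec:exist}

\subsection{Definitions and Assumptions}

We study the feedback system
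\begin{equation}\label{sys}
\dot x=f(x)+bw,\qquad z=c(x),\qquad w=\delta(s)z,
\end{equation}
where $x\in\IR^n$, $f$ and $c$ are smooth, $w$ and $z$ are scalar, and $\delta\in\RHinf$. Its state consists of $x$ and the state of a stable realization of $\delta$. The nominal system is the case $\delta=0$. Periodic orbits are always nonconstant. Except in Section~\ref{sec:hopf}, we assume the following.

{\bf (A)} The nominal system has a periodic orbit $\Gamma$, given by $x_o(\omega t)$ with $x_o$ of minimal period $2\pi$. Its $n-1$ nontrivial Floquet multipliers lie in the open unit disc.

Let $\Theta(x)\in\IR/2\pi\IZ$ be the asymptotic phase \citep{guckenheimer:75}. It is smooth near $\Gamma$ and satisfies $\nabla\Theta^Tf=\omega$ and $\Theta(x_o(\theta))=\theta$. Put $p(\theta):=\nabla\Theta(x_o(\theta))$. This is the periodic solution of the adjoint variational equation with $p^Tx_o'=1$. Let $q_k$ and $z_k$ be the Fourier coefficients of the phase response $q:=p^Tb$ and of the nominal output $c(x_o)$. Define
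\begin{equation}\label{S}
S:=\sum_{k\in\IZ}|k\,q_kz_k|.
\end{equation}
Thus $S>0$ means that some harmonic $k\ge1$ is present in both signals.

A compact set $N$ containing $\Gamma$ in its interior is called a \emph{trapping region} if it has two properties:
\begin{itemize}
\item[(N1)] $N$ is forward invariant for $\dot x=f(x)+bw$ whenever $\sup|w|$ is small enough.
\item[(N2)] Every complete nominal solution in $N$ tends to $\Gamma$ as $t\to\infty$, except possibly for one hyperbolic unstable equilibrium $x_*$ in the interior of $N$.
\end{itemize}
Small sublevel sets of a Lyapunov function for $\Gamma$ are trapping regions, so such regions always exist. Section~\ref{sec:rep} gives large ones. For a given $N$ we define two radii:
\begin{align*}
\rho_{\rm per}&:=\inf\{\|\delta\|_\infty:\ \mbox{(\ref{sys}) has no periodic orbit with } x\in N\},\\
\rho_{\rm lc}&:=\inf\{\|\delta\|_\infty:\ \mbox{(\ref{sys}) has no orbitally stable periodic orbit with } x\in N\}.
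\end{align*}

\subsection{Persistence of a Given Limit Cycle}

The first result shows that $\rho_{\rm per}>0$. It also identifies the additional information on $\delta$ that secures stability.

\begin{theorem}\label{thm:exist}
Under {\rm (A)} there are $r_0,C>0$ and a neighborhood $\mathcal N$ of $(\omega,x_o)$ in $\IR\times H^1$ with the following properties.
\begin{itemize}
\item[(i)] If $\|\delta\|_\infty<r_0$, then (\ref{sys}) has a periodic solution $x(t)=X(\Omega t)$ with $(\Omega,X)\in\mathcal N$ and $|\Omega-\omega|+\|X-x_o\|_{H^1}\le C\|\delta\|_\infty$.
\item[(ii)] If in addition
\begin{equation}\label{slope}
(S+C\|\delta\|_\infty)\,\|\delta'\|_\infty<1,
\end{equation}
then this solution is unique in $\mathcal N$ up to time shift, and it is exponentially orbitally stable.
\item[(iii)] Let $S>0$ and $\kappa>1$. There are perturbations with $S\|\delta'\|_\infty<\kappa$ and arbitrarily small $\|\delta\|_\infty$ for which $\mathcal N$ contains at least three distinct periodic orbits.
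\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:exist}. The constants do not depend on the order or the poles of $\delta$.

\subsection{Persistence near a Hopf Point}
\label{sec:hopf}

The radius $r_0$ is obtained from the implicit function theorem and has no evident relation to the RIR. Near a Hopf point we can use the instability of the equilibrium instead.

Let $f$ and $c$ depend smoothly on a parameter $\tau$. Suppose that at $\tau=0$ the nominal system has an equilibrium whose Jacobian $J$ has simple eigenvalues $\pm j\omega_0\ne0$, with all others in the OLHP. Suppose also that the first Lyapunov coefficient is negative. For small $\tau$ and small $e:=\delta(0)$, system (\ref{sys}) has a unique nearby equilibrium, whose $x$-component we denote by $x_{\tau,e}$.

\begin{theorem}\label{thm:hopf}
Under these assumptions there is $r_1>0$ with the following property. Let $|\tau|<r_1$ and $\|\delta\|_\infty<r_1$. If the equilibrium of (\ref{sys}) at $x_{\tau,e}$ is hyperbolic and unstable, then (\ref{sys}) has a periodic orbit near it.
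\end{theorem}

See Appendix~\ref{app:hopf} for the proof. Since $r_1$ is independent of $\tau$, it exceeds any RIR that tends to zero with $\tau$.

\section{Stability Margin of Limit Cycles}
\label{sec:main}

In this section we assume (A) and $S>0$. We fix a trapping region $N$ and an integer $k\ge1$ with $q_kz_k\ne0$.

\subsection{The Perturbation and Its Averaged Dynamics}

Let
\[
A:=\begin{bmatrix}-1&-1&-1\\1&0&0\\-1&0&-2\end{bmatrix},\qquad
B:=\begin{bmatrix}1\\0\\1\end{bmatrix}.
\]
The characteristic polynomial $s^3+3s^2+2s+2$ of $A$ is Hurwitz. For $\sigma\in[0,1]$ and $\eps>0$, define $\delta_\eps$ by the following realization with state $\eta\in\IC^3\cong\IR^6$:
\begin{equation}\label{filter}
\dot\eta=(jk\omega I+\eps A)\eta-\frac{j\eps}{z_k}ABz,\qquad
w=\eps(1+\sigma)\,\Re\Big(\frac{B^T\eta}{k\bar q_k}\Big).
\end{equation}
Its transfer function is
\begin{align*}
&\delta_\eps(s)=\frac\eps2\Big[g\,K\Big(\frac{s-jk\omega}{\eps}\Big)+\bar g\,K\Big(\frac{s+jk\omega}{\eps}\Big)\Big],\\
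&K(s):=\frac{5s^2+3s+4}{s^3+3s^2+2s+2},\qquad g:=\frac{j(1+\sigma)}{k\bar q_kz_k}.
\end{align*}
The impulse response is bounded by a constant times $\eps^2\|e^{\eps At}\|$. Hence its $L_1$ norm, which bounds $\|\delta_\eps\|_\infty$, is $O(\eps)$.

Near $\Gamma$, put $\zeta:=e^{-jk\Theta(x)}\eta$. Since $\dot\Theta=\omega+(\nabla\Theta^Tb)w$, we have
\begin{equation}\label{zeta}
\dot\zeta=\eps A\zeta-\frac{j\eps}{z_k}AB\,c(x)e^{-jk\Theta}-jk(\nabla\Theta^Tb)\,w\,\zeta .
\end{equation}
Set $x=x_o(\theta)$ and average over $\theta$ with $\zeta$ fixed. The mean of $c(x_o)e^{-jk\theta}$ is $z_k$, and the mean of $qe^{jk\theta}$ is $\bar q_k$. In the slow time $\eps t$ we obtain
\begin{equation}\label{avg}
\zeta'=v_\sigma(\zeta):=(A-j\nu I)\zeta-jAB,\qquad \nu:=(1+\sigma)\Re(B^T\zeta).
\end{equation}
This system does not depend on the oscillator. With $\xi:=\zeta-jB$ it reads $\xi'=(A-j\nu I)\xi+B\nu$, that is,
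\begin{equation}\label{xi}
\begin{array}{ll}
\xi_1'=-j\nu\xi_1-\xi_2+u,\qquad & \nu=(1+\sigma)\Re(\xi_1+\xi_3),\\
\xi_2'=-j\nu\xi_2+\xi_1, & u:=\nu-\xi_1-\xi_3,\\
\xi_3'=-j\nu\xi_3-\xi_3+u. &
\end{array}
\end{equation}

Let $Q>0$ solve $A^TQ+QA=-I$, and put $\cE:=\{\eta:\eta^*Q\eta\le R\}$. The rotation terms in (\ref{filter}) and (\ref{avg}) do not affect this Hermitian form. We fix $R$ so large that the form strictly decreases wherever it is at least $R$, both for (\ref{avg}) and for (\ref{filter}) with $|z|\le\max_N|c|$. This choice is independent of $\eps$ and $\sigma$. On $\cE$ we have $w=O(\eps)$, so $N\times\cE$ is forward invariant for small $\eps$. It contains every periodic orbit with $x\in N$.

\subsection{Lemmas for the Global Analysis}

Three lemmas are needed; see Appendix~\ref{app:lemmas} for proofs and sources. The first explains the choice of $A$ and $B$.

\begin{lemma}\label{lem:avg}
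System (\ref{xi}) has the following properties.
\begin{itemize}
\item[(a)] For $\sigma=0$ its equilibria are $0$ and $\xi_\pm:=(\pm1,-j,0)^T$. The function $V:=|\xi|^2/2$ strictly decreases along every other solution.
\item[(b)] For $\sigma=0$ the linearizations at $\xi_\pm$ have a positive real eigenvalue.
\item[(c)] As $\sigma$ increases through $0$, a simple pair of eigenvalues at the origin crosses transversally into the ORHP, while the others stay in the OLHP. The first Lyapunov coefficient is negative.
\end{itemize}
\end{lemma}

The second lemma links (\ref{avg}) to (\ref{sys}). Let $r\in\IR^{n-1}$ be a coordinate on the section $\Theta=0$, with $r=0$ on $\Gamma$. The nominal return time is $T:=2\pi/\omega$ for all $r$. In a suitable norm, the nominal return map $P_0$ satisfies $\|DP_0\|<1$ on a small closed ball $D$ about $0$. Let $\Phi_\sigma$ be the time-one map of (\ref{avg}), and put
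\[
G_\sigma(r,\zeta):=(0,\Phi_\sigma(\zeta)).
\]

\begin{lemma}\label{lem:map}
Fix $\sigma$. For small $\eps$, the return map $\cP_\eps$ of (\ref{sys}) with $\delta=\delta_\eps$ sends $D\times\cE$ diffeomorphically into itself, and
\begin{equation}\label{P}
\cP_\eps(r,\zeta)=\Big(P_0(r)+O(\eps),\ \zeta+\eps T\big[v_\sigma(\zeta)+O(|r|+\eps)\big]\Big).
\end{equation}
Let $F_\eps:=\cP_\eps^M$ with $M:=\lfloor1/(\eps T)\rfloor$. Then $F_\eps\to G_\sigma$ in $C^l(D\times\cE)$ as $\eps\to0$, for every $l$.
\end{lemma}

The last lemma collects standard facts. The maps in it need not be invertible.

\begin{lemma}\label{lem:std}
\begin{itemize}
\item[(a)] Let $G$ be a continuous self-map of a compact metric space, and let the open set $U$ contain its chain recurrent set. Then every continuous self-map uniformly close to $G$ has all its limit sets in $U$. If $G$ has finitely many fixed points and strictly decreases some continuous function at all other points, then its chain recurrent set consists of the fixed points.
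\item[(b)] Let the matrix $L$ have spectral radius greater than one, and let $DF$ be sufficiently close to $L$ on a bounded convex set $U$. Then the points whose forward $F$-orbits stay in $U$ form a null set. Every periodic orbit of $F$ in $U$ has a multiplier outside the unit circle.
\item[(c)] Let a smooth map $G$ have a normally exponentially attracting invariant circle on which it acts as a rotation. The circle has arbitrarily small neighborhoods $\cU$ such that every smooth $F$ sufficiently $C^5$-close to $G$ maps $\cU$ into itself and has an invariant $C^4$ circle attracting $\cU$ uniformly. This circle is $C^1$-close to the original one. It is jointly $C^4$ in any parameter on which $F$ depends smoothly.
\end{itemize}
\end{lemma}

\subsection{The Margin Is Zero}

\begin{theorem}\label{thm:main}
Assume {\rm (A)} and $S>0$, and let $N$ be a trapping region. There are $\sigma,\eps_0,C>0$ such that, for $0<\eps<\eps_0$, we have $\|\delta_\eps\|_\infty\le C\eps$ and system (\ref{sys}) with $\delta=\delta_\eps$ has the following properties.
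\begin{itemize}
\item[(i)] Almost every solution starting in $N\times\cE$ converges to an invariant two-torus $\cT_\eps$.
\item[(ii)] Every periodic orbit with $x\in N$ that is not on $\cT_\eps$ has a Floquet multiplier outside the unit circle. Every periodic orbit on $\cT_\eps$ has period at least $1/(C\eps)$.
\item[(iii)] Every interval $[\eps_1,2\eps_1]\subset(0,\eps_0)$ contains a set of $\eps$ of positive measure for which all orbits on $\cT_\eps$ are dense in $\cT_\eps$.
\end{itemize}
For the values of $\eps$ in (iii), all periodic orbits with $x\in N$ are unstable, and almost every solution in $N\times\cE$ has the whole torus as its limit set. In particular,
\[
\rho_{\rm lc}=0<\rho_{\rm per}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: choice of $\sigma$.} Let $a_0$ and $a_\pm$ be the fixed points of $G_0$ given by $r=0$ and $\xi=0,\xi_\pm$. By Lemma~\ref{lem:avg}(a), $G_0$ strictly decreases $V+|r|$ at all other points. So these three points form its chain recurrent set in $D\times\cE$.

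By Lemma~\ref{lem:avg}(b), there are small balls $U_\pm$ about $a_\pm$ on which Lemma~\ref{lem:std}(b) applies to all maps $C^1$-close to $G_0$. Put $U_0:=D\times\{V\le V_0\}$ with $V_0>0$ small. Then $G_0$ maps $U_0$ into its interior. We choose these sets so that the image of each has positive distance from the other two. By Lemma~\ref{lem:std}(a), every orbit of any self-map close to $G_0$ eventually stays in one of $U_0,U_+,U_-$.

Fix $\sigma>0$ so small that these conclusions hold for all self-maps $C^1$-close to $G_\sigma$. By Lemma~\ref{lem:avg}(c) and the Hopf bifurcation theorem, taking first $V_0$ and then $\sigma$ small also ensures the following. The chain recurrent set of $G_\sigma$ in $U_0$ is $\{a_0\}\cup\cC$, where $\cC$ is an exponentially stable periodic orbit of (\ref{avg}) placed at $r=0$. Moreover, $DG_\sigma(a_0)$ has spectral radius greater than one. Choose a small ball $U_0'$ about $a_0$ as in Lemma~\ref{lem:std}(b), and a small neighborhood $\cU$ of $\cC$ as in Lemma~\ref{lem:std}(c).

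\emph{Step 2: dynamics near $\Gamma$.} Let $\eps$ be small. We use Lemma~\ref{lem:map}, Step 1, and Lemma~\ref{lem:std}(a) once more on $U_0$. They show that every orbit of $F_\eps$ eventually stays in one of $U_+$, $U_-$, $U_0'$ and $\cU$.

By Lemma~\ref{lem:std}(b), the points that stay forever in one of the first three sets form a null set, and all periodic orbits there have a multiplier outside the unit circle. Since $F_\eps$ is a diffeomorphism onto its image, all preimages of that null set are null. Every remaining orbit converges to the invariant circle $\cC_\eps\subset\cU$ of Lemma~\ref{lem:std}(c).

The circle $\cP_\eps(\cC_\eps)$ is invariant under $F_\eps$, and it lies in $\cU$ by (\ref{P}). It therefore equals $\cC_\eps$. Let $\cT_\eps$ be the union of the trajectories through $\cC_\eps$.

\emph{Step 3: dynamics on $\cT_\eps$.} Let $T_c$ be the period of $\cC$, and let $\vartheta(\zeta)\in\IR/\IZ$ be its asymptotic phase, so that $\vartheta'=1/T_c$ along (\ref{avg}). Then $\vartheta$ is a coordinate on $\cC_\eps$. Since $r=o(1)$ there, (\ref{P}) shows that $\cP_\eps$ advances $\vartheta$ by $(1+o(1))\eps T/T_c$, uniformly on $\cC_\eps$. Hence $\cP_\eps$ preserves the orientation of the circle, $\cT_\eps$ is a torus, and the rotation number is
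\begin{equation}\label{rot}
{\rm rot}(\eps)=(1+o(1))\,\eps T/T_c .
\end{equation}
A periodic orbit on $\cT_\eps$ makes at least $1/{\rm rot}(\eps)$ returns. This gives the period bound in (ii).

By Lemma~\ref{lem:std}(c), applied locally in $\eps$ with $M$ held fixed, the maps $\cP_\eps|_{\cC_\eps}$ form a $C^1$ path of $C^3$ circle diffeomorphisms. By (\ref{rot}), ${\rm rot}(\eps_1)\ne{\rm rot}(2\eps_1)$ for small $\eps_1$. A theorem of \citet{herman:77} states that such a path, with different rotation numbers at its ends, has irrational rotation number on a set of positive measure. For these parameters all orbits are dense, by Denjoy's theorem. This proves (iii).

\emph{Step 4: the rest of $N$.} Let $U\subset N$ be a trapping region so small that, for small $\eps$, every solution in $U\times\cE$ reaches the section $D\times\cE$. Let $U_*$ be a small ball about $x_*$, or the empty set if $N$ contains no equilibrium.

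For small $\eps$, every complete solution in $N\times\cE$ whose $x$-component avoids the interior of $U$ satisfies $x(t)\in U_*$ for all $t$. Otherwise we could shift time and let $\eps\to0$. Since $w=O(\eps)$, the Arzel\`a--Ascoli theorem would give a complete nominal solution in $N$ that differs from $x_*$ and avoids the interior of $U$. This contradicts (N2).

There is at most one complete solution in $U_*\times\cE$. To see this, let $y=x^{(1)}-x^{(2)}$ be the difference of two of them, and put $J_*:=Df(x_*)$. Then
\[
\dot y-J_*y=\big[f(x^{(1)})-f(x^{(2)})-J_*y\big]+b\,\delta_\eps\big[c(x^{(1)})-c(x^{(2)})\big].
\]
Since $J_*$ is hyperbolic, $d/dt-J_*$ has a bounded inverse on bounded functions on $\IR$. The right-hand side is bounded by an arbitrarily small multiple of $\sup|y|$ when $U_*$ and $\eps$ are small, because $\delta_\eps$ has $L_1$ norm $O(\eps)$. Thus $y=0$, and the bounded filter states agree as well.

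By shift invariance, this complete solution is an equilibrium. Its Jacobian is close to ${\rm diag}(J_*,jk\omega I)$ and so has an eigenvalue in the ORHP. Every solution that never enters $U$ converges to it, because limit sets consist of complete solutions. Lemma~\ref{lem:std}(b), applied to the time-one map, shows that these solutions form a null set. None of them is a periodic orbit.

All other solutions reach the section, and those meeting the null set of Step 2 also form a null set. This proves (i) and (ii). The final assertions follow from (i)--(iii) and Theorem~\ref{thm:exist}(i).
\end{proof}

On the torus, $x(t)$ stays close to $\Gamma$, so the waveform changes little over one cycle. What is lost is the timing: the phase is modulated on the time scale $1/\eps$.

The poles of $\delta_\eps$ approach the imaginary axis. This suggests prescribing a decay rate $\gamma>0$, as in the shifted norms of dominance theory \citep{padoan:19}. Let $\rho_{\rm lc}(\gamma)$ be defined as $\rho_{\rm lc}$, but for $\delta$ with all poles in $\Re(s)<-\gamma$, and with the norm $\|\delta\|_{\infty,\gamma}:=\sup_{\Re(s)>-\gamma}|\delta(s)|$.

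\begin{coro}\label{coro:rate}
Under the assumptions of Theorem~\ref{thm:main},
\[
\frac2S\le\liminf_{\gamma\downarrow0}\frac{\rho_{\rm lc}(\gamma)}\gamma\le\limsup_{\gamma\downarrow0}\frac{\rho_{\rm lc}(\gamma)}\gamma<\infty .
\]
\end{coro}

\begin{proof}
The Schwarz--Pick lemma gives $\|\delta'\|_\infty\le\|\delta\|_{\infty,\gamma}/(2\gamma)$. The lower bound then follows from Theorem~\ref{thm:exist}(ii). For the upper bound, take $\gamma_0>0$ such that $A+\gamma_0I$ is Hurwitz. Choose $\eps\in[\gamma/\gamma_0,2\gamma/\gamma_0]$ as in Theorem~\ref{thm:main}(iii). Then $\|\delta_\eps\|_{\infty,\gamma}\le\eps|g|\,\|K\|_{\infty,\gamma_0}=O(\gamma)$.
\end{proof}

\section{Applications to Repressilator}
\label{sec:rep}

\subsection{Model}

We use the model of \citet{hara:20},
\begin{equation}\label{rep}
\dot x_i=-\alpha_ix_i+\beta_i\psi_i(x_{i-1}),\qquad
\psi_i(x)=\frac{K_i^{\nu_i}}{K_i^{\nu_i}+x^{\nu_i}},\qquad i=1,2,3,
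\end{equation}
with positive parameters and $x_0:=x_3$. It has exactly one equilibrium $x_*$ in the positive orthant. A perturbation at gene $i$ multiplies the $i$th production term by $1+\delta(s)$. This is (\ref{sys}) with $b$ the $i$th unit vector and $c(x)=\beta_i\psi_i(x_{i-1})$. Let $S_i$ be the corresponding value of (\ref{S}).

\subsection{Robustness of Periodicity}

\begin{prop}\label{prop:rep}
Suppose that (\ref{rep}) satisfies {\rm (A)} with $\Gamma$ in the positive orthant.
\begin{itemize}
\item[(i)] We have $\sum_{i=1}^3S_i/\sqrt{\alpha_i^2+\omega^2}\ge1$. Hence Theorem~\ref{thm:main} applies to at least one gene.
\item[(ii)] Suppose that $x_*$ is hyperbolic and unstable, and that $\Gamma$ is the only periodic orbit in the positive orthant. Then $[\underline a,\bar a]^3$ is a trapping region whenever $\bar a>\max_i\beta_i/\alpha_i$ and $0<\underline a<\min_i\beta_i\psi_i(\bar a)/\alpha_i$.
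\end{itemize}
\end{prop}

\begin{proof}
(i) Let $q_k^{(i)}$ and $z_k^{(i)}$ be the Fourier coefficients for gene $i$. By (\ref{rep}), the $i$th component of $x_o$ has coefficients $z_k^{(i)}/(\alpha_i+jk\omega)$. Therefore
\[
1=\langle p,x_o'\rangle=\sum_{i=1}^3\sum_{k\ne0}\frac{jk\,\bar q_k^{(i)}z_k^{(i)}}{\alpha_i+jk\omega},
\]
and the triangle inequality gives the claim.

(ii) The vector field points strictly inward on each face of the box, which gives (N1). Each $x_i$ eventually enters the open interval $(\underline a,\bar a)$, so $\Gamma$ and $x_*$ lie in the interior.

The matrix $-Df(x_*)$ is nonnegative and irreducible. Thus $Df(x_*)$ has a negative eigenvalue with a positive eigenvector $v$. Its characteristic polynomial has positive coefficients, so the unstable eigenvalues form a complex pair. The stable manifold of $x_*$ is therefore a curve tangent to $v$. System (\ref{rep}) is competitive and three-dimensional, with a unique equilibrium. In this situation, every forward orbit with compact closure that is not on the stable manifold has a periodic orbit as its limit set \citep[Chapter~3, Theorem~4.2]{smith:95}. By assumption this orbit is $\Gamma$.

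It remains to exclude a nonconstant complete solution in the box that tends to $x_*$. For large $t$, all components of $\dot x$ would have the same strict sign. The variational equation is cooperative in reversed time, so this sign is kept at all earlier times. Then $x(t)$ is monotone and tends to a second equilibrium as $t\to-\infty$, which is impossible. This proves (N2).
\end{proof}

In case (ii), the conclusion of Theorem~\ref{thm:main} holds on a box that can contain any prescribed compact set of positive concentrations. The perturbations lie below the RIR, and the concentrations stay positive. Thus the oscillation guaranteed by the RIR cannot be strengthened to convergence to a limit cycle, even after the radius is reduced. Existence of a periodic orbit, on the other hand, does extend to the RIR in the following case.

\begin{prop}\label{prop:hopf}
Let the parameters of (\ref{rep}) depend smoothly on $\tau$. Suppose that the assumptions of Theorem~\ref{thm:hopf} hold, and that $x_*$ is hyperbolic and unstable for small $\tau>0$. Then, for all sufficiently small $\tau>0$, the perturbed repressilator has a periodic orbit in the positive orthant whenever $\|\delta\|_\infty<\mu_*$.
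\end{prop}

\begin{proof}
Let $g_e$ be the transfer function from $w$ to $z$ linearized at $x_{\tau,e}$, and put $\varrho_p(e):=1/\|g_e\|_{L_\infty}$. Let $\mathbb E_*$ be the largest interval about $0$ on which $g_e$ is hyperbolic and unstable and $|e|<\varrho_p(e)$. For (\ref{rep}), \citet[Theorem~1 and Section~4.2]{hara:20} show that $\mu_*=\inf_{e\in\mathbb E_*}\varrho_p(e)$. In particular $\mu_*\le\varrho_p(0)$, which tends to zero with $\tau$. So $\mu_*<\min(r_1,1)$ for small $\tau$.

By continuity, an end point $e$ of $\mathbb E_*$ with $|e|<1$ satisfies $|e|=\varrho_p(e)\ge\mu_*$. Hence $\|\delta\|_\infty<\mu_*$ implies that $e=\delta(0)\in\mathbb E_*$ and $\|\delta g_e\|_{L_\infty}<1$. The perturbed equilibrium is then hyperbolic and unstable by the argument principle, and Theorem~\ref{thm:hopf} applies.
\end{proof}

For identical genes, the Hopf bifurcation of (\ref{rep}) is supercritical \citep{buse:09}. Just beyond it, (A) holds and $S_1=S_2=S_3>0$ by symmetry. A perturbation at any one gene then leaves a periodic orbit in existence up to $\mu_*$, while the margin for a stable one near $\Gamma$ is zero.

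\section{Conclusion}
\label{sec:concl}

For an exponentially stable limit cycle, a sufficiently small bound on $\|\delta\|_\infty$ preserves the existence of a periodic orbit. If $S>0$, no positive bound of this kind preserves a stable one in a trapping region. Stability is recovered by also bounding $\delta'$, and the margin for perturbations with a small decay rate $\gamma$ is of order $\gamma$.

Two questions remain open. The first is whether the repressilator has a periodic orbit for all $\|\delta\|_\infty<\mu_*$ far from the Hopf point. This includes the parameter values of \citet{hara:20}, for which (A) is suggested by simulation but is not verified here. The second is whether all stable periodic orbits can be absent on an open set of small perturbations. Theorem~\ref{thm:main} gives this for a set of $\eps$ of positive measure, and for the other small $\eps$ it excludes only stable orbits of period less than $1/(C\eps)$.

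\begin{thebibliography}{99}

\bibitem[Akin(1993)]{akin:93}
E. Akin (1993). \emph{The General Topology of Dynamical Systems}. American Mathematical Society.

\bibitem[Bu\c{s}e et al.(2009)]{buse:09}
O. Bu\c{s}e, A. Kuznetsov and R. A. P\'erez (2009). Existence of limit cycles in the repressilator equations. \emph{Int. J. Bifurcation and Chaos} 19.

\bibitem[Elowitz and Leibler(2000)]{elowitz:00}
M. B. Elowitz and S. Leibler (2000). A synthetic oscillatory network of transcriptional regulators. \emph{Nature} 403.

\bibitem[Forni and Sepulchre(2019)]{forni:19}
F. Forni and R. Sepulchre (2019). Differential dissipativity theory for dominance analysis. \emph{IEEE Trans. Automatic Control} 64.

\bibitem[Georgiou and Smith(2000)]{georgiou:00}
T. T. Georgiou and M. C. Smith (2000). Robustness of a relaxation oscillator. \emph{Int. J. Robust and Nonlinear Control} 10.

\bibitem[Golubitsky and Schaeffer(1985)]{golubitsky:85}
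M. Golubitsky and D. G. Schaeffer (1985). \emph{Singularities and Groups in Bifurcation Theory}, Vol.~I. Springer.

\bibitem[Guckenheimer(1975)]{guckenheimer:75}
J. Guckenheimer (1975). Isochrons and phaseless sets. \emph{J. Mathematical Biology} 1.

\bibitem[Hara et al.(2020)]{hara:20}
S. Hara, T. Iwasaki and Y. Hori (2020). Instability margin analysis for parametrized LTI systems with application to repressilator. arXiv:2008.10983.

\bibitem[Hara et al.(2024)]{hara:24}
S. Hara, C.-Y. Kao, S. Z. Khong, T. Iwasaki and Y. Hori (2024). Exact instability margin analysis and minimum-norm strong stabilization: phase change rate maximization. \emph{IEEE Trans. Automatic Control} 69.

\bibitem[Hara et al.(2026)]{hara:26}
S. Hara, Y. Hori, T. Iwasaki, C.-Y. Kao and S. Z. Khong (2026). Exact robust instability analysis for networked dynamical systems with biological application. arXiv:2608.18553.

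\bibitem[Herman(1977)]{herman:77}
M. R. Herman (1977). Mesure de Lebesgue et nombre de rotation. In \emph{Geometry and Topology}, Lecture Notes in Mathematics 597. Springer.

\bibitem[Hirsch et al.(1977)]{hirsch:77}
M. W. Hirsch, C. C. Pugh and M. Shub (1977). \emph{Invariant Manifolds}. Lecture Notes in Mathematics 583. Springer.

\bibitem[J\"onsson and Megretski(2005)]{jonsson:05}
U. T. J\"onsson and A. Megretski (2005). A small-gain theory for limit cycles of systems on Lur\'e form. \emph{SIAM J. Control and Optimization} 44.

\bibitem[Kuramoto(1984)]{kuramoto:84}
Y. Kuramoto (1984). \emph{Chemical Oscillations, Waves, and Turbulence}. Springer.

\bibitem[Mees and Chua(1979)]{mees:79}
A. I. Mees and L. O. Chua (1979). The Hopf bifurcation theorem and its applications to nonlinear oscillations in circuits and systems. \emph{IEEE Trans. Circuits and Systems} 26.

\bibitem[Nipp and Stoffer(2013)]{nipp:13}
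K. Nipp and D. Stoffer (2013). \emph{Invariant Manifolds in Discrete and Continuous Dynamical Systems}. European Mathematical Society.

\bibitem[Padoan et al.(2019)]{padoan:19}
A. Padoan, F. Forni and R. Sepulchre (2019). Dominance margins for feedback systems. arXiv:1905.13170.

\bibitem[Pogromsky et al.(1999)]{pogromsky:99}
A. Pogromsky, T. Glad and H. Nijmeijer (1999). On diffusion driven oscillations in coupled dynamical systems. \emph{Int. J. Bifurcation and Chaos} 9.

\bibitem[Schuster and Wagner(1989)]{schuster:89}
H. G. Schuster and P. Wagner (1989). Mutual entrainment of two limit cycle oscillators with time delayed coupling. \emph{Progress of Theoretical Physics} 81.

\bibitem[Smith(1995)]{smith:95}
H. L. Smith (1995). \emph{Monotone Dynamical Systems}. American Mathematical Society.

\bibitem[Yanchuk and Perlikowski(2009)]{yanchuk:09}
S. Yanchuk and P. Perlikowski (2009). Delay and periodicity. \emph{Physical Review E} 79.

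\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:exist}}
\label{app:exist}

A sequence $m\in\ell^\infty(\IZ)$ acts on periodic functions as a Fourier multiplier. Consider the equation
\begin{equation}\label{per}
\Omega X'=f(X)+b\,m[c(X)],
\end{equation}
where $m_{-k}=\bar m_k$. The function $X(\Omega t)$ gives a periodic solution of (\ref{sys}) exactly when (\ref{per}) holds with $m=m(\Omega):=(\delta(jk\Omega))_k$. We first treat $m$ as an independent parameter.

Equation (\ref{per}) defines a smooth map of $(X,\Omega,m)\in H^1\times\IR\times\ell^\infty$ into $L^2$. By (A), the operator $\omega\partial_\theta-Df(x_o)$ has kernel $\IR x_o'$ and range $\{y:\langle p,y\rangle=0\}$. Also $\langle p,x_o'\rangle=1$. Impose the condition $\langle X-x_o,x_o'\rangle=0$, which can be arranged near $x_o$ by a shift. The implicit function theorem gives a locally unique solution $X=X^m$, $\Omega=W(m)$, smooth in $m$ for small $\|m\|$.

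(i) Since $\delta$ is proper and rational, $\Omega\mapsto m(\Omega)$ is $C^1$ from $(0,\infty)$ into $\ell^\infty$, and $\|m(\Omega)\|\le\|\delta\|_\infty$. For small $r_0$, the map $\Omega\mapsto W(m(\Omega))$ sends $[\omega/2,3\omega/2]$ into itself. It has a fixed point, which gives the required solution.

(ii) For a small complex sequence $\tilde m\in\ell^\infty$, put
\[
L(m,\tilde m)v:=W(m)v'-Df(X^m)v-b\,\tilde m[Dc(X^m)v].
\]
Differentiating (\ref{per}) in $\theta$ gives $L(m,m)(X^m)'=0$. Let $p^m$ span the cokernel of $L(m,m)$, with $\langle p^m,(X^m)'\rangle=1$. Let $q_k^m$ and $z_k^m$ be the Fourier coefficients of $b^Tp^m$ and $c(X^m)$. These two functions depend smoothly on $m$ in $L^2$ and $H^1$, respectively. By the Cauchy--Schwarz inequality,
\[
\sum_k|kq_k^mz_k^m|\le S+C\|m\|.
\]
Differentiating (\ref{per}) in $m$ and pairing with $p^m$, we obtain
\begin{equation}\label{dW}
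DW(m)\,\hat m=\sum_k\bar q_k^mz_k^m\hat m_k,\qquad
\frac{d}{d\Omega}W(m(\Omega))=\sum_kjk\,\bar q_k^mz_k^m\,\delta'(jk\Omega).
\end{equation}
Under (\ref{slope}) the last sum has modulus less than one. The fixed point is therefore unique.

We turn to stability. Consider the half strip $\Re(\lambda)\ge0$, $|\Im(\lambda)|\le3\omega/4$. By (A), $\lambda+L(0,0)$ is invertible there except at the algebraically simple eigenvalue $\lambda=0$. For large $\Re(\lambda)$, the operator $\lambda+L(m,\tilde m)$ is injective for all small $m,\tilde m$, because $\partial_\theta$ is skew-adjoint and the other terms of $L$ are bounded on $L^2$. Hence, for small $m$ and $\tilde m$, a kernel can occur in the half strip only at the continuation $\Lambda(m,\tilde m)$ of this simple eigenvalue.

The function $\Lambda$ is smooth, and $\Lambda(m,m)=0$. Its derivative in $\tilde m$ at $(0,0)$ is the functional $\hat m\mapsto\sum_kjk\bar q_kz_k\hat m_k$, which has norm $S$. After enlarging $C$, we get
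\[
|\Lambda(m,\tilde m)|\le\big(S+C\max(\|m\|,\|\tilde m\|)\big)\,\|\tilde m-m\|.
\]

A Floquet multiplier of modulus at least one gives a solution of the variational equation with $x$-component $e^{\lambda t}v(\Omega t)$, where $\lambda$ lies in the half strip. The realization of $\delta$ is stable, so its state is determined by $v$. Thus $v\ne0$, and $(\lambda+L(m,\tilde m))v=0$ with $\tilde m_k:=\delta(\lambda+jk\Omega)$. It follows that $\lambda=\Lambda(m,\tilde m)$. Since $\|\tilde m\|\le\|\delta\|_\infty$ and $\|\tilde m-m\|\le|\lambda|\,\|\delta'\|_\infty$, condition (\ref{slope}) forces $\lambda=0$. Then $v$ is a multiple of $X'$.

A Jordan chain for the multiplier $1$ would give a solution with $x$-component $tX'(\Omega t)+v(\Omega t)$, where $v$ is periodic. With $d_k:=\delta'(jk\Omega)$, it would satisfy
\[
L(m,m)v+X'-b\,d[(c(X))']=0.
\]
Pairing with $p^m$ shows that the last sum in (\ref{dW}) equals one, which is impossible. So the multiplier $1$ is simple, and all others lie in the open unit disc.

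(iii) Take $\kappa_1\in(1,\kappa)$ and $k_0$ with $\kappa_1\sum_{|k|\le k_0}|kq_kz_k|>S$. For $1\le|k|\le k_0$, choose $a_k=\bar a_{-k}$ of modulus $\kappa_1/S$ with $jk\bar q_kz_ka_k\ge0$. Put
\[
\delta(s):=\eps\sum_{1\le|k|\le k_0}a_k\,\phi\Big(\frac{s-jk\omega}\eps\Big),\qquad \phi(s):=\frac{s}{(s+1)^2}.
\]
We have $\phi(0)=0$, $\phi'(0)=1$ and $|\phi'(jy)|=1/(1+y^2)$. Hence $\|\delta\|_\infty=O(\eps)$ and $S\|\delta'\|_\infty\le\kappa_1+O(\eps^2)$. At $\Omega=\omega+\eps y$, the first formula in (\ref{dW}) gives
\[
\frac{\Omega-W(m(\Omega))}\eps\ \longrightarrow\ y-\sum_{1\le|k|\le k_0}\bar q_kz_ka_k\,\phi(jky)\qquad(\eps\to0),
\]
locally uniformly in $y$. The limit vanishes at $y=0$, has negative slope there, and tends to $\pm\infty$ as $y\to\pm\infty$. It changes sign at least three times. For small $\eps$ there are thus three periodic solutions with distinct frequencies.

\section{Proof of Theorem~\ref{thm:hopf}}
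\label{app:hopf}

Let $v$ and $l$ be right and left eigenvectors of $J$ for $j\omega_0$, with $l^*v=1$. We apply the Lyapunov--Schmidt reduction to (\ref{per}), again with $m$ as an independent parameter. Write
\[
X=x_{\tau,m_0}+2a\,\Re(ve^{j\theta})+Y,\qquad a\in\IR,\qquad l^*Y_1=0,
\]
where $Y_1$ is the first Fourier coefficient of $Y$. Near $(a,\Omega,\tau,m)=(0,\omega_0,0,0)$, the implicit function theorem solves all components of (\ref{per}) for $Y$, except the $l^*$-component of the first harmonic. That component has the form
\[
a\,H(a,\Omega,\tau,m)=0,
\]
where $H$ is smooth and complex valued. A shift by half a period shows that $H$ is even in $a$. For $\tau=0$ and $m=0$ this is the classical reduction at a Hopf point \citep[Chapter~VIII]{golubitsky:85}, and
\begin{equation}\label{H}
H(a,\Omega,0,0)=j(\Omega-\omega_0)+\ell a^2+O\big((a^2+|\Omega-\omega_0|)^2\big).
\end{equation}
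Here $-\ell$ is the cubic coefficient of the normal form, so $\Re(\ell)>0$.

The eigenvalues of the perturbed equilibrium in the closed right half plane are the points $s$ at which the matrix
\[
sI-Df(x_{\tau,e})-\delta(s)\,b\,Dc(x_{\tau,e})
\]
is singular. They are close to $\pm j\omega_0$ when $r_1$ is small. For $s$ near $j\omega_0$ with $\Re(s)\ge0$, let $\chi(s)$ be the scalar Schur complement of this matrix for the splitting $\IC^n=\IC v\oplus\ker l^*$. It is analytic, and its zeros are these eigenvalues. At $a=0$ the reduction computes the same Schur complement, so
\[
H(0,\Omega,\tau,m(\Omega))=\chi(j\Omega).
\]

On the rectangle $0\le y\le d$, $|\Omega-\omega_0|\le d$, compare the continuous maps
\[
h_1(y,\Omega):=\chi(y+j\Omega),\qquad h_2(y,\Omega):=H(\sqrt y,\Omega,\tau,m(\Omega)).
\]
They agree on the side $y=0$, and by hyperbolicity they do not vanish there.

Consider the other three sides. For $\tau=0$ and $\delta=0$, we have $h_1=y+j(\Omega-\omega_0)$, and $h_2=\ell y+j(\Omega-\omega_0)+O(d^2)$ by (\ref{H}). Both linear parts have nonnegative real part, and their moduli are at least a positive constant times $d$ on these sides. Fix $d$ small, and then choose $r_1$ small. On these sides both maps then avoid the ray $(-\infty,0]$, uniformly for $|\tau|<r_1$ and $\|\delta\|_\infty<r_1$.

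The complement of the ray is simply connected. Hence $h_1$ and $h_2$ have the same winding number about $0$ along the boundary of the rectangle. The winding number of $h_1$ counts the zeros of $\chi$, and it is positive because the equilibrium is unstable. So $h_2$ has a zero with $y>0$. This gives a periodic solution with $a=\sqrt y\ne0$.

\section{Proofs of Lemmas~\ref{lem:avg}, \ref{lem:map}, and \ref{lem:std}}
\label{app:lemmas}

\noindent{\bf $\bullet$ Proof of Lemma~\ref{lem:avg}}

(a) From (\ref{xi}) and $\xi_1+\xi_3=\nu-u$, we get $V'=\nu\,\Re(u)-|u|^2-|\xi_3|^2$. For $\sigma=0$ we have $\Re(u)=0$, and so
\begin{equation}\label{V}
V'=-|u|^2-|\xi_3|^2.
\end{equation}
Suppose that $V$ is constant on an interval. Then $u=\xi_3=0$ and $\xi_1=\nu$. The first equation gives $\xi_2=-\nu'-j\nu^2$, and the second becomes
\[
-\nu''-2j\nu\nu'=j\nu\nu'-\nu^3+\nu .
\]
The imaginary part shows that $\nu$ is constant. The real part then gives $\nu\in\{0,\pm1\}$. These are the three stated equilibria.

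(b) A direct calculation gives
\[
Z(s):=1-B^T(sI-A)^{-1}B=\frac{(s^2+1)(s+1)}{s^3+3s^2+2s+2}.
\]
At $\xi_+=(jI-A)^{-1}B$, the linearization is
\[
y'=(A-jI)y+(B-j\xi_+)\,\Re(B^Ty).
\]
For $\lambda>0$, put $y:=((\lambda+j)I-A)^{-1}(B-j\xi_+)$. This is an eigenvector with eigenvalue $\lambda$ if $\Re(B^Ty)=1$. The resolvent identity and $Z(j)=0$ give
\[
B^Ty=1-\frac{(\lambda+j)Z(\lambda+j)}{\lambda}.
\]
Now $\Re[(\lambda+j)Z(\lambda+j)]$ equals $-\lambda^2+O(\lambda^3)$ as $\lambda\to0$, and it tends to $+\infty$ as $\lambda\to\infty$. It therefore has a positive zero. The symmetry $\xi\mapsto-\bar\xi$ of (\ref{xi}) carries the result to $\xi_-$.

(c) At the origin, the linearization acts by $A$ on $\Im(\xi)$ and by $A+(1+\sigma)BB^T$ on $\Re(\xi)$. For $\sigma=0$ the second matrix has eigenvalues $\pm j$ and $-1$. For $\sigma\ne0$ its characteristic equation is
\[
1=\sigma\Big(\frac s{s^2+1}+\frac1{s+1}\Big).
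\]
The critical eigenvalues are thus $\pm j+\sigma/2+O(\sigma^2)$.

Let $\sigma=0$. Over one revolution, a solution of small amplitude $a$ on the center manifold has the form
\[
\xi=a(\cos t,\sin t,0)^T+a^2\xi^{(2)}(t)+O(a^3).
\]
The terms of order $a$ in $u$ and $\xi_3$ vanish. Put $y:=\Im(\xi^{(2)})$ and $\hat u:=-y_1-y_3$. At order $a^2$, the first two equations in (\ref{xi}) give
\[
y_1'=-\cos^2t-y_2+\hat u,\qquad y_2'=-\cos t\sin t+y_1 .
\]
If $\hat u$ and $y_3$ both vanished identically, then $y_1=0$ and $y_2=-\cos^2t$. This contradicts the second equation. By (\ref{V}), $V$ therefore decreases by $c_0a^4+O(a^5)$ per revolution, with $c_0>0$. Since $V=a^2/2+O(a^3)$, the return map on the center manifold is $a\mapsto a-c_0a^3+O(a^4)$. So the first Lyapunov coefficient is negative.

\noindent{\bf $\bullet$ Proof of Lemma~\ref{lem:map}}

In the variables $(x,\zeta)$, the vector field is smooth in $\eps$ up to $\eps=0$ and transversal to the section. Hence $\cP_\eps$ is smooth in $(r,\zeta,\eps)$, and $\cP_0(r,\zeta)=(P_0(r),\zeta)$. As a return map, it is a diffeomorphism onto its image. It preserves $D\times\cE$, because $P_0$ contracts $D$ and $\cE$ is forward invariant. Integrating (\ref{zeta}) over one return gives
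\[
\cP_\eps(r,\zeta)=\big(P_0(r)+\eps R_1(r,\zeta,\eps),\ \zeta+\eps T\,R_2(r,\zeta,\eps)\big),
\]
where $R_1$ and $R_2$ are smooth and $R_2(0,\zeta,0)=v_\sigma(\zeta)$. This proves (\ref{P}).

Fix $\lambda$ with $\sup_D\|DP_0\|<\lambda<1$. The iterates $(r_i,\zeta_i)$, $i\le M$, satisfy $r_i=O(\lambda^i+\eps)$. So $\zeta_i$ follows the Euler scheme for (\ref{avg}) with step $\eps T$, up to errors $O(\eps(\lambda^i+\eps))$. The sum of these errors is $O(\eps)$. The discrete Gronwall inequality gives $F_\eps=G_\sigma+O(\eps)$.

For derivatives with respect to the initial point, differentiate the recursion and use induction on the order. In the recursion for a derivative of $r_i$, the highest derivative is multiplied by $DP_0+O(\eps)$. Every other term contains a factor $\eps$ or a lower derivative of $r_i$. The increments of the derivatives of $\zeta_i$ carry a factor $\eps$. It follows that, for $i\le M$, the derivatives of $\zeta_i$ are bounded and those of $r_i$ are $O(\lambda^i+\eps)$. The derivatives of $\zeta_i$ then follow the Euler scheme for the variational equations of (\ref{avg}), with errors of the same size as before. This gives convergence in $C^l$.

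\noindent{\bf $\bullet$ Proof of Lemma~\ref{lem:std}}

(a) The chain recurrent set contains all limit sets and depends upper semicontinuously on the map. For this, and for the statement about a strictly decreasing function, see \citet{akin:93}.

(b) Split the space as $E_u\oplus E_c$, according to whether the eigenvalues of $L$ have modulus greater than one or not. In adapted norms, every matrix close to $L$ preserves the cone $\{|y_c|\le|y_u|\}$, and on this cone it expands $|y_u|$ by a fixed factor greater than one. This proves the statement on periodic orbits. By convexity of $U$, the same expansion applies to differences of orbits in $U$. Two distinct points that stay in $U$ therefore cannot differ by a vector in the cone. The set of such points is a Lipschitz graph over a subset of $E_c$, and so it is null.

(c) This is the persistence theorem for normally attracting invariant manifolds \citep{hirsch:77}; see \citet{nipp:13} for maps that are not invertible. The rate conditions for any finite smoothness hold because the map on the circle is a rotation. A parameter is treated as an additional neutral coordinate.

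\end{document}
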